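\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Echoes and a Factor-of-Two Law for Repeated On/Off Control of Weakly Diverse, Weakly Randomized Energy Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Diversity of cycling times makes the aggregate response of thermostatically controlled loads to a demand response (DR) command die out quickly. We ask whether it also lets the aggregator use the ensemble again quickly. The obstacle is an echo: each on/off command partly reverses the dephasing that followed the previous one. For loads with constant and equal heating and cooling speeds, we derive an exact sum-of-squares formula for the echo, valid for any disorder and any Poisson switching rate. Our main result concerns general first-order loads, with disorder and randomization sufficiently weak for a given small tolerance $\eps$. Let $\gamma$ be the mixing rate due to randomization alone. Suppose that, along an infinite sequence of on/off commands, each nominal response has time to die out and the aggregate distribution follows it within $\eps$. Then every waiting time is at least $(\log(1/\eps)-C)/(2\gamma)$, whatever the shape of the disorder and the timing of the commands. The bound is sharp up to the constant $C$, and identical loads need $(\log(1/\eps)+O(1))/\gamma$. In this regime the largest gain from diversity is therefore asymptotically a factor of two. Finally, for constant-speed loads with bounded, continuous disorder and no randomization, we show that a burst of order $\log(1/\eps)$ commands is necessary and sufficient to erase the memory of an arbitrary earlier use.
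\end{abstract}

\maketitle

\section{Introduction}

Air conditioners, refrigerators and water heaters can shift their consumption in time at little cost to their owners. An aggregator that broadcasts on/off commands to many such loads can therefore provide demand response (DR) to a power system \cite{CH}. Each command synchronizes the loads, however, and their total consumption oscillates afterwards \cite{IS}. The aggregator has to wait before using the ensemble again, and this wait limits the service it can offer.

One remedy is randomized switching \cite{AK,CC}. Another is diversity. M\'etivier, Luchnikov and Chertkov \cite{MLC} studied both in a solvable model, in which a load that leaves its comfort zone switches at a Poisson rate $r$. For loads with cycling time $\tau_0$ and $r\tau_0\gg1$, the oscillations decay at the small rate $\gamma=16\pi^2/(r^2\tau_0^3)$. If the cycling times follow a disorder probability distribution (DPD) of width $\Delta$, the oscillations dephase on the time scale $\tau_0^2/(2\pi\Delta)$, which does not grow with $r$. The authors compared this effect to Landau damping.

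The analysis in \cite{MLC} treats a single use of the ensemble, while its motivation is the delay before the next use. The two questions differ because dephasing hides information without destroying it. A second pulse can bring the information back, as in spin echoes \cite{Hahn} and plasma echoes \cite{GOM,MV}. The closest earlier work is that of Ott, Platig, Antonsen and Girvan \cite{OPAG}, who computed the echo of two weak pulses in a population of noisy phase oscillators to second order in the pulse strength. The echo mechanism, and its attenuation by noise over twice the interval between the pulses, are due to this literature.

A calculation with two weak pulses does not determine how often an ensemble can be used. On/off commands are not weak. Some pulses give no echo at that order \cite{OPAG}. Above all, an aggregator with a long sequence of commands could try to time them so that echoes are interrupted or cancel each other. We prove that no timing achieves this. To our knowledge, neither this result nor the exact echo formula below has appeared before. Our lower bounds concern on/off commands at a fixed rate $r$. They do not apply to devices with added memory and timers \cite{SKB} or to feedback on the switching rate \cite{MC}.

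\subsection{Main results of the manuscript}

All results concern infinite ensembles in which the Poisson delays are the only noise.
\begin{itemize}
\item[(1)] \emph{Disorder cannot average out the echo.} In the basic model of \cite{MLC}, for every $r$ and every DPD, two off commands produce an excess consumption that is an average of squares (Theorem~\ref{th:echo}). For $r=\infty$ and a DPD with a density, $n$ off commands with a long common spacing raise the consumption one spacing later from its steady value $1/2$ to about $1-1/(2n)$.

\item[(2)] \emph{In repeated use, weak diversity is worth at most a factor of two.} This is the main result (Theorem~\ref{th:two}). It holds for general first-order loads and a small tolerance $\eps$, once disorder and randomization are sufficiently weak in terms of $\eps$. The shortest waiting time that an infinite sequence of on/off commands can sustain is
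\[
\frac{\log(1/\eps)+O(1)}{\gamma}\ \text{ for identical loads},\qquad
\frac{\log(1/\eps)+O(1)}{2\gamma}\ \text{ when dephasing is fast},
\]
and no DPD and no timing does better than the second value. The tolerance refers to the aggregate distribution. Unless the duty cycle has the form $1/n$ or $1-1/n$, the lower bound holds even if only the consumption is monitored.

\item[(3)] \emph{Short bursts of commands restore the power of diversity.} Take the basic model with $r=\infty$ and a compactly supported DPD with a density. A suitable burst of $n$ commands makes the memory of any earlier use exponentially small in $n$. Every burst of $n$ commands can leave an echo of size about $2^{-n-1}$ (Theorem~\ref{th:burst}).
\end{itemize}
To illustrate the scales, the values $\tau_0=3$, $r=100$, $\Delta=0.1$ used in \cite{MLC} give a dephasing time of about $14$, whereas $1/(2\gamma)\approx855$.

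Section~\ref{sec:form} sets up the problem. The three results are proved in Sections~\ref{sec:basic}, \ref{sec:general} and \ref{sec:burst}. Section~\ref{sec:concl} lists open questions.

\section{Formulation of the problem}
\label{sec:form}

A device has a temperature $x$ and a mode $\sigma=+1$ (on, cooling) or $\sigma=-1$ (off). We rescale the temperature of each device so that its comfort zone is $[0,1]$. Then
\begin{equation}
\frac{dx}{dt}=-\sigma\,u(x,\sigma).
\end{equation}
A state is \emph{outbound} if $x>1,\sigma=-1$ or $x<0,\sigma=+1$. The other states outside the zone are \emph{inbound}. As in the Fokker--Planck equation of \cite{MLC}, the mode switches at rate $r$ in outbound states and nowhere else. The value $r=\infty$ means bang-bang operation.

The speeds are Lipschitz on an open interval that contains $[0,1]$ and that the device cannot leave. For some positive constants $a,b$,
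\begin{equation}
0<u\le b\ \text{ everywhere},\qquad u\ge a\ \text{ except in outbound states}.
\label{eq:ab}
\end{equation}
This includes the usual model with speeds linear in $x$. The \emph{basic model} is $u\equiv2/\tau$.

A cycle starts and ends at the state $(0,-1)$. Its length is $Y=\tau+X_0+X_1$, where $\tau$ is the time spent in the zone and $X_0,X_1$ are the independent durations of the two excursions. An excursion with switching delay $E$ lasts between $E$ and $(1+b/a)E$. The steady state of a device is its normalized mean occupation measure over a cycle. In the zone it has density $1/(u(x,\sigma)\,\E Y)$.

Disorder means that the function $u$ is drawn independently for each device. We write $\E$ for the expectation for one device and an overline for the average over the disorder. Put
\begin{equation}
\omega=\frac{2\pi}{\E Y},\qquad \hat g(s)=\overline{e^{i\omega s}}.
\end{equation}
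Let $P(t)$ be the disorder-averaged law of $(x,\sigma)$, and let $\N(t)=P(t)\{\sigma=+1\}$ be the consumption. We use two distances,
\[
d(P,Q)=\sup_{J,\sigma}\big|(P-Q)(J\times\{\sigma\})\big|,\qquad
d_\N(P,Q)=\big|(P-Q)\{\sigma=+1\}\big|\le d(P,Q),
\]
where $J$ ranges over intervals.

A \emph{command} $c\in\{\mathrm{on},\mathrm{off}\}$ instantly puts every device in mode $c$. The devices then resume their own rule. A \emph{schedule} is an infinite sequence of commands $c_j$ at times $t_1<t_2<\cdots$, with waiting times $T_j=t_{j+1}-t_j$. Before $t_1$ every device is in its steady state, and the aggregate law is $P^{\rm st}$. The \emph{nominal response} $P^c(v)$ is the aggregate law at time $v$ after a single command $c$ is sent to the steady ensemble.

A schedule is \emph{$\eps$-admissible} if, for every $j$,
\begin{align}
d\big(P^{c_j}(v),P^{\rm st}\big)&\le\eps\quad\text{for all } v\ge T_j,\tag{R}\\
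d\big(P(t_j+v),P^{c_j}(v)\big)&\le\eps\quad\text{for all } 0\le v<T_j.\tag{F}
\end{align}
Condition (R) is recovery from a single use, the notion studied in \cite{MLC}. Condition (F) asks that the ensemble then respond like a fresh one. The aggregate evolves deterministically, so any feedback rule for timing the commands also produces a schedule. We ask two questions.
\begin{itemize}
\item \underline{Qualitative question:} Is an ensemble that looks recovered ready for use?
\item \underline{Quantitative question:} How short can the waiting times of an admissible schedule be?
\end{itemize}

\section{Analytic Solution for the Echo in the Basic Model}
\label{sec:basic}

For one device of the basic model, let $U_tf(z)=\E_zf(x(t),\sigma(t))$. Inner products and norms are those of $L^2$ of its steady state. Let $Rf(x,\sigma)=f(x,-\sigma)$, and write $f_e=(f+Rf)/2$ and $f_o=(f-Rf)/2$.

\begin{theorem}\label{th:echo}
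Consider the basic model with any DPD and any $r\in(0,\infty]$. Let $\N_1(t)$ be the consumption after one off command at time $0$, and let $n_\tau(t)$ be the same quantity for identical devices with parameter $\tau$. Let $\N_2(t)$ be the consumption after off commands at times $0$ and $T$. With $w=U_T\sigma$,
\begin{align}
\N_2(2T)-\N_1(T)&=\tfrac12\,\overline{\|w_e\|^2},\label{eq:echo1}\\
2\big[\N_2(2T)-\N_1(T)\big]-\big[\N_1(2T)-\tfrac12\big]
&=\tfrac12\,\overline{\|w\|^2}\ \ge\ 2\,\overline{\sup_{t\ge T}\big(n_\tau(t)-\tfrac12\big)^2}.\label{eq:echo2}
\end{align}
\end{theorem}

\begin{proof}
By linearity it suffices to treat one value of $\tau$. The steady temperature path consists of straight crossings of the zone and independent, symmetric, tent-shaped excursions. Its law is therefore invariant under time reversal, which changes the sign of $\sigma$. Hence $R$ preserves the steady state and $U_t^*=RU_tR$. This is the skew reversibility familiar for zig-zag processes \cite{AL}.

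Describe laws by their densities relative to the steady state. An off command maps $h$ to $(1-\sigma)h_e$. The first command gives $1-\sigma$, which evolves into $U_T^*(1-\sigma)=1+Rw$. The second gives $(1-\sigma)(1+w_e)$. Thus
\[
2\N_2(2T)-1=\langle1-\sigma,w\rangle+\|w_e\|^2-\langle\sigma w_e,w\rangle .
\]
The first term is $2\N_1(T)-1$. The last term vanishes, because $\sigma$, $w$ and $w_e$ are all odd under the symmetry $(x,\sigma)\mapsto(1-x,-\sigma)$ of the model. This proves Eq.~(\ref{eq:echo1}).

Next,
\[
2\N_1(2T)-1=-\langle U_T^*\sigma,w\rangle=\langle Rw,w\rangle=\|w_e\|^2-\|w_o\|^2,
\]
which gives the equality in Eq.~(\ref{eq:echo2}). For $t\ge T$ we have $|2n_\tau(t)-1|=|\langle\sigma,U_{t-T}w\rangle|\le\|w\|$, which gives the inequality.
\end{proof}

The two brackets in Eq.~(\ref{eq:echo2}) are errors of the types (F) and (R). If both are at most $\eps$ in absolute value, the homogeneous subensembles must have recovered by time $T$ to within $\sqrt{3\eps/2}$ in root mean square. So diversity can at best square the residual left by randomization.

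Without randomization, periodic use strengthens the echo.

\begin{proposition}
Consider the basic model with $r=\infty$ and a DPD with a density. After off commands at $0,T,\dots,(n-1)T$, the consumption $\N(nT)$ tends to $1-1/(2n)$ as $T\to\infty$. For fixed $T>0$ it tends to $1$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The phase $\theta=-\pi\sigma x$ rotates at speed $\omega$, and it is uniform on the off arc $(0,\pi)$ after the first command. Suppose a device is on just before $jT$, with $j\ge1$. The command reverses it, and it retraces its path. It was off just after $(j-1)T$, so it is on just before $(j+1)T$.

Let $\varphi\in(-\pi,\pi]$ equal $\omega T$ modulo $2\pi$. It follows that a device is off at $nT$ exactly when $\theta+j\varphi\in(0,\pi)$ for all $j\le n$. Thus $1-\N(nT)=\overline{(1-n|\varphi|/\pi)_+}$. Both claims follow, since $\varphi\ne0$ almost surely and $\varphi$ becomes uniform as $T\to\infty$.
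\end{proof}

\section{General Model with Weak Disorder}
\label{sec:general}

Fix constants $a,b$, a reference load $u_0$ satisfying Eq.~(\ref{eq:ab}), and a neighborhood of $[0,1]$. Let $\tau_0$ be the bang-bang period of this load. Let $\alpha$ be its duty cycle, the fraction of the period spent on. Define
\begin{equation}
\gamma=\frac{2\pi^2\left[(1+\kappa_0)^2+(1+\kappa_1)^2\right]}{r^2\tau_0^3},\qquad
\kappa_0=\frac{u_0(0,+1)}{u_0(0,-1)},\quad \kappa_1=\frac{u_0(1,-1)}{u_0(1,+1)}.
\label{eq:gamma}
\end{equation}
For the basic model this is the rate found in \cite{MLC}.

Call a device \emph{regular} if it satisfies Eq.~(\ref{eq:ab}) with these $a,b$ and has $|u/u_0-1|\le\delta$ on the fixed neighborhood. Call an ensemble \emph{$\delta$-weak} if $1/\delta\le r\tau_0<\infty$ and all but a fraction at most $\delta$ of its devices are regular. The shape of the DPD is otherwise arbitrary. The four DPDs of \cite{MLC}, restricted to $\tau>0$, qualify when $\Delta/\tau_0$ is small.

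\begin{theorem}\label{th:two}
There are constants $C,\eps_0>0$, depending only on $u_0,a,b$, with the following property. For every $\eps\in(0,\eps_0]$ there is $\delta>0$ such that, for every $\delta$-weak ensemble and with $L=\log(1/\eps)$:
\begin{itemize}
\item[(a)] Every $\eps$-admissible schedule has $T_j\ge(L-C)/(2\gamma)$ for all $j$. If neither $1/\alpha$ nor $1/(1-\alpha)$ is an integer, this remains true when $d$ is replaced by $d_\N$ in (R) and (F).
\item[(b)] If $|\hat g(s)|\le\sqrt\eps$ for all $s\ge1/\gamma$, then every schedule with all $T_j\ge(L+C)/(2\gamma)$ is $\eps$-admissible.
\item[(c)] Every schedule with all $T_j\ge(L+C)/\gamma$ is $\eps$-admissible. If the devices are identical, every $\eps$-admissible schedule has all $T_j\ge(L-C)/\gamma$.
\end{itemize}
\end{theorem}

The hypothesis of (b) says that dephasing is faster than randomization. In the basic model it holds for any fixed DPD with a density once $r$ is large, by the Riemann--Lebesgue lemma.

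The idea behind (a) is as follows. An echo could be cancelled by hidden correlations between phase and frequency, left by earlier commands. Condition (F) controls only one side of the Fourier spectrum of these correlations. But a command empties an arc of the cycle, and a measure that vanishes on an arc is determined by one side of its spectrum. So the correlations needed for cancellation would themselves show up in the aggregate.

We choose the time unit so that $\tau_0=2\pi$. Discarding the devices that are not regular changes $\hat g$ and all probabilities by $O(\delta)$, so we average over regular devices only. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over ensembles, schedules, times and the variable $s$ below. Its rate may depend on $\eps$ and on the harmonic indices. Since $\delta$ is chosen last, any finite number of such terms can be made smaller than any fixed multiple of $\eps$.

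\subsection{Reduction to Phase Diffusion}

Define a phase in $\mathbb R/2\pi\Z$ by
\[
\theta(x,\sigma)=-\sigma\int_0^{x^*}\frac{dx'}{u_0(x',\sigma)},
\]
where $x^*$ is the point of $[0,1]$ closest to $x$. The circle splits into an on arc of length $2\pi\alpha$ and an off arc. In the steady state of a regular device, $\theta$ is uniform up to $o(1)$ in total variation.

A command acts on the phase exactly by a Lipschitz map $F$. This map fixes the closed arc $\Gamma$ of the commanded mode. It folds the other arc onto $\Gamma$, with slope in $[-b/a,-a/b]$. Put
\[
K_{mk}=\frac1{2\pi}\int_0^{2\pi}e^{imF(\theta)-ik\theta}\,d\theta .
\]
Then $|K_{mk}|\le1$ and
\begin{equation}
\sum_k|K_{mk}|<\infty,\qquad \sup_k\sum_{m\ne0}\frac{|K_{mk}|}{|m|}<\infty .
\label{eq:sums}
\end{equation}
The first bound holds because $e^{imF}$ is Lipschitz. For the second, the image of $e^{-ik\theta}d\theta$ under $F$ has density at most $1+b/a$ in modulus, so Parseval's identity and the Cauchy--Schwarz inequality apply.

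We follow the joint harmonics of phase and frequency,
\[
c_k(s,t)=\overline{\E\,e^{ik\theta(t)+i\omega s}} .
\]
Note that $c_0(s,t)=\hat g(s)$. At a command, $c_m(s,t_j)=\sum_kK_{mk}\,c_k(s,t_j^-)$.

\begin{lemma}\label{lem:phase}
Suppose that consecutive commands are at least one time unit apart. If there is no command in $(t,t+v]$, then
\begin{equation}
c_k(s,t+v)=e^{-k^2\gamma v}\,c_k(s+kv,t)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix a regular device and $k\ne0$. Constants in this proof may depend on $k$.

\emph{Excursions stay small.} Let $y=|x-x^*|$ and $\zeta=r/(4b)$. Define $V=2e^{\zeta y}$ in outbound states and $V=e^{\zeta y}$ in inbound states. In the zone put $V=1+x$ when off and $V=2-x$ when on. Then $V$ is continuous along the flow. The generator applied to $V$ is at most $-rV/4$, $-a\zeta V$ and $b$ in outbound, inbound and zone states, respectively. So it is at most $-a\zeta(V-2)+b$ everywhere, and for large $r$
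\[
\E_zV(t)\le e^{-a\zeta t}V(z)+3 .
\]
In particular $\E V\le3$ in the steady state. A command at most doubles $V$. Once $e^{-a\zeta}\le1/4$, induction gives $\E V\le6$ just before each command, and hence $\E V\le15$ at all times.

\emph{An eigenvalue.} An excursion with a small delay $E$ at the end $i\in\{0,1\}$ lasts $(1+\kappa_i+O(\delta+E))E$. Hence $\omega^2\operatorname{Var}Y/(2\E Y)=(1+o(1))\gamma$. On bounded sets of complex $\mu$,
\[
\Lambda(\mu)\doteq\log\E e^{-\mu(Y-\E Y)}=\tfrac12\mu^2\operatorname{Var}Y+O(r^{-3}),\qquad \Lambda'(\mu)=O(r^{-2}).
\]
So $\mu\mapsto ik\omega+\Lambda(\mu)/\E Y$ is a contraction of the unit disk around $ik\omega$. Its fixed point satisfies
\[
\E e^{-\mu Y}=1,\qquad \mu=ik\omega-k^2\gamma+o(1)\gamma .
\]

\emph{An eigenfunction.} Let $S_t$ be the time of the first visit to $(0,-1)$ at or after $t$, and put $f(z)=\E_ze^{-\mu S_0}$. The successive visit times $s_n$ form a random walk with steps $Y\ge\tau$, and $e^{-\mu s_n}$ is a martingale. The index of $S_t$ is a bounded stopping time. Therefore
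\[
\E_zf(x(t),\sigma(t))=e^{\mu t}\,\E_ze^{-\mu S_t}=e^{\mu t}f(z).
\]
The part of $S_0$ spent in the zone is deterministic, is at most $\tau$, and equals $-\theta(z)+O(\delta)$ modulo $2\pi$. The rest is at most $y/a+(1+b/a)(E_0+E_1)$, where $E_0,E_1$ are exponential delays of rate $r$. Since $\mu=ik+O(\delta)$ and $\operatorname{Re}\mu=O(r^{-2})$,
\[
|f(z)-e^{ik\theta(z)}|\le O(\delta+y)\,e^{O(y/r^2)}\le O(\delta)\,V(z).
\]
Using $\operatorname{Re}\mu\le0$, we obtain $\E_ze^{ik\theta(v)}=e^{\mu v}e^{ik\theta(z)}+O(\delta)V(z)$ for all $v\ge0$. Finally,
\[
|e^{\mu v}-e^{(ik\omega-k^2\gamma)v}|\le o(1)\,\gamma v\,e^{-\gamma v/2}=o(1).
\]
Apply the Markov property at time $t$, multiply by $e^{i\omega s}$ and average.
\end{proof}

\subsection{What the Aggregate Reveals}

Each set $A=J\times\{\sigma\}$ lies between the preimages under $\theta$ of the interior and the closure of an arc, possibly of zero length. We call it the arc of $A$. In the next lemma, each of $P(t)$ and $Q(t)$ is the steady law, a nominal response, or an evolution covered by Lemma~\ref{lem:phase}. Put $h_m(t)=\int e^{im\theta}\,d(P(t)-Q(t))$.

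\begin{lemma}\label{lem:obs}
(i) There is an integer $m_\eps$ such that, whenever $Q$ is steady or nominal,
\[
d(P,Q)\le\frac\eps2+\sum_{0<|m|\le m_\eps}\frac{|h_m|}{|m|}+o(1).
\]
(ii) Let the arc of $A$ have length $2\pi\alpha'$. Suppose that $|P(t)(A)-Q(t)(A)|\le\eps+o(1)$ throughout a command-free time interval longer than $2\pi$. Then on this interval, for each $m$ with $m\alpha'\notin\Z$,
\[
|h_m(t)|\le\frac{\pi|m|\,\eps}{|\sin\pi m\alpha'|}+o(1).
\]
\end{lemma}

\begin{proof}
Choose trapezoidal functions of the phase, $\phi_-\le1_A\le\phi_+$, with slopes $0,\pm1/\eta$. Their difference is supported on arcs of total length at most $4\eta$. Their Fourier coefficients are bounded by both $1/(\pi|m|)$ and $2/(\pi\eta m^2)$.

(i) Just after a single command, the law of a device is at most $1+b/a$ times its steady law, plus a measure of mass $o(1)$ from outside the zone. The Markov evolution preserves this bound. Hence $\int(\phi_+-\phi_-)\,dQ=O(\eta)+o(1)$, and
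\[
|P(A)-Q(A)|\le\max_\pm\Big|\int\phi_\pm\,d(P-Q)\Big|+O(\eta)+o(1).
\]
Expand $\phi_\pm$ in Fourier series. Choose $\eta$, and then $m_\eps$, so that the $O(\eta)$ term and the tail of the series total at most $\eps/2$.

(ii) Take a window $[t_0,t_0+2\pi]$ that contains $t$ and lies in the interval. Here $\omega=1+o(1)$ and $\gamma=o(1)$. By Lemma~\ref{lem:phase}, the $k$th harmonic of $P$ or $Q$ at time $t_0+v$ is therefore $e^{ikv}$ times its value at $t_0$, up to $o(1)$. So the window averages of $\int(\phi_+-\phi_-)\,dP$ and $\int(\phi_+-\phi_-)\,dQ$ are $O(\eta)+o(1)$, and
\[
\frac1{2\pi}\int_0^{2\pi}e^{-imv}\,\big(P(t_0+v)-Q(t_0+v)\big)(A)\,dv=\hat\phi_+(m)\,h_m(t_0)+O(\eta)+o(1).
\]
The left side has modulus at most $\eps+o(1)$. Also $|\hat\phi_+(m)|=|\sin\pi m\alpha'|/(\pi|m|)+O(\eta)$ and $|h_m(t)|=|h_m(t_0)|+o(1)$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

For the distance $d$ we apply (ii) to a fixed set $A$ with $\alpha'$ irrational. For $d_\N$ we take $A=\{\sigma=+1\}$ and $\alpha'=\alpha$. In both cases the set of visible harmonics is
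\[
\mathcal M=\{m\ge1:\ m\alpha'\notin\Z\},
\]
and it contains $1$.

\subsection{Two Features of an On/Off Command}

The first feature is that no choice of heating and cooling speeds removes the leading echo.

\begin{lemma}\label{lem:nondeg}
For either command, $K_{1,0}\ne0$ and $K_{1,-1}\ne0$.
\end{lemma}

\begin{proof}
Moving the origin of the phase does not change $|K_{mk}|$. So assume that the folded arc is $[-\beta,\beta]$, with $0<\beta<\pi$. On this arc $F$ decreases from $2\pi-\beta$ to $\beta$. Then
\[
2\pi K_{1,0}=\int_{-\beta}^\beta(e^{iF}-e^{i\theta})\,d\theta
\]
has negative real part, because $\cos F<\cos\beta<\cos\theta$ inside the arc.

On the folded arc put $p=\theta+F$ and $\xi=\theta-F+2\pi$. The variable $\xi$ increases from $0$ to $2\pi$, and $|dp/d\xi|<1$ because $F'<0$. Using $d\theta=(dp+d\xi)/2$, we find
\[
2\pi K_{1,-1}=\int_{-\beta}^{\beta}e^{ip}\,d\theta-\sin2\beta=\frac12\int_0^{2\pi}e^{ip(\xi)}\,d\xi .
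\]
This is nonzero, since
\[
\int_0^{2\pi}\cos\big(p(\xi)-p(\pi)\big)\,d\xi>\int_0^{2\pi}\cos(\xi-\pi)\,d\xi=0 .
\]
The last step is the classical argument that a plane curve of length $2\pi$ and curvature less than one cannot close.
\end{proof}

The second feature is that, after a command, the high visible harmonics determine all the others. We use the theorems of F.~and M.~Riesz in the following form \cite[Chapter 17]{Rudin}. If a complex measure on the circle annihilates $e^{im\theta}$ for all $m\ge m_0$ and vanishes on a nonempty open arc, then it is zero.

\begin{lemma}\label{lem:approx}
Suppose that $\alpha'$ is irrational, or that $\alpha'=\alpha$ and neither $1/\alpha$ nor $1/(1-\alpha)$ is an integer. For either command and any $m_0$, the functions $e^{im\theta}$ with $m\in\mathcal M$, $m\ge m_0$, span a dense subspace of $C(\Gamma)$.
\end{lemma}

\begin{proof}
We may take $m_0\ge1$. By the Hahn--Banach theorem, it suffices to show that a measure $\nu$ on $\Gamma$ that annihilates these functions is zero. For irrational $\alpha'$ this is the quoted statement.

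Otherwise let $n$ be the denominator of $\alpha$ in lowest terms. By hypothesis, the complement of $\Gamma$ has length at least $4\pi/n$. Subtract from $\nu$ its rotation by $2\pi/n$. The difference annihilates all $e^{im\theta}$ with $m\ge m_0$, including those with $m$ divisible by $n$. It also vanishes on an open arc, so it is zero. Thus $\nu$ is $2\pi/n$-periodic and vanishes on an arc longer than its period, which gives $\nu=0$.
\end{proof}

\subsection{Proof of the Factor-of-Two Law}

Write $K^j$ for the matrix of the command $c_j$. Define the \emph{memory} just after this command by
\[
M_j(k,s)=c_k(s,t_j)-K^j_{k0}\,\hat g(s).
\]
Then $|M_j|\le2$ and $M_1=o(1)$. If all waiting times are at least one, Lemma~\ref{lem:phase} and Eq.~(\ref{eq:sums}) give
\begin{equation}
M_{j+1}(m,s)=\sum_{k\ne0}K^{j+1}_{mk}\,e^{-k^2\gamma T_j}\Big[K^j_{k0}\,\hat g(s+kT_j)+M_j(k,s+kT_j)\Big]+o(1).
\label{eq:rec}
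\end{equation}
Recursions of this type are known in magnetic resonance as phase graphs \cite{Weigel}.

Put $T=\inf_jT_j$ and $q=e^{-\gamma T}$. The bracket in Eq.~(\ref{eq:rec}) equals $c_k(s+kT_j,t_j)$, so it has modulus at most one. Hence, for all $j$ and $s$,
\begin{equation}
|M_j(\pm1,s)|\le Bq+o(1),\qquad B=\max_{\rm on,\,off}\sum_k|K_{1k}| .
\label{eq:crude}
\end{equation}
By Lemma~\ref{lem:phase}, the harmonics $m\ne0$ of the differences in (R) and (F) are, respectively,
\begin{equation}
h^{\rm R}_m=e^{-m^2\gamma v}K^j_{m0}\,\hat g(mv)+o(1),\qquad
h^{\rm F}_m=e^{-m^2\gamma v}M_j(m,mv)+o(1).
\label{eq:h}
\end{equation}
Below, $C'$, $C''$ and $C_m$ denote constants independent of $\eps$ and $\delta$.

\begin{proof}[Proof of Theorem~\ref{th:two}(a)]
Take an admissible schedule. The formula for $h^{\rm R}_1$ involves only one command, so it needs no assumption on the waiting times. Condition (R) and Lemmas~\ref{lem:obs}(ii) and \ref{lem:nondeg} give
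\begin{equation}
|\hat g(v)|\le C'\eps\,e^{\gamma|v|}\qquad\text{for }|v|\ge T .
\label{eq:R}
\end{equation}
We have $|\hat g(4\pi)|e^{-4\pi\gamma}=1-o(1)$. So Eq.~(\ref{eq:R}) forces $T>4\pi$ when $\eps_0$ is small, and the lemmas apply to the whole schedule. Condition (F) and Lemma~\ref{lem:obs}(ii) now give, for any fixed finite set of $m\in\mathcal M$,
\begin{equation}
|M_j(m,mv)|\le C_m\,\eps\,q^{-m^2}\qquad\text{for all }j\text{ and }0\le v\le T .
\label{eq:F}
\end{equation}
The endpoints in Eqs.~(\ref{eq:R}) and (\ref{eq:F}) are included by continuity.

Choose $j$ with $T_j\le T+\delta$. The harmonics are uniformly Lipschitz in $s$, so replacing $T_j$ by $T$ in Eq.~(\ref{eq:rec}) costs $o(1)$. Take $m=1$ and $s=T$. The term $k=-1$ contains the echo $K^{j+1}_{1,-1}K^j_{-1,0}\,q\,\hat g(0)$. By Lemma~\ref{lem:nondeg} its modulus is at least $\chi q$, where $\chi>0$ depends only on the reference load. Therefore
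\begin{equation}
\begin{split}
\chi q\le|M_{j+1}(1,T)|&+\sum_{k\ne0,-1}|K^{j+1}_{1k}|\,q^{k^2}\,|\hat g((k+1)T)|\\
&+\sum_{k\ne0}|K^{j+1}_{1k}|\,q^{k^2}\,|M_j(k,(k+1)T)|+o(1).
\end{split}
\label{eq:key}
\end{equation}

\emph{Step 1: small $q$.} By Eqs.~(\ref{eq:F}) and (\ref{eq:R}), both $|M_{j+1}(1,T)|$ and $q|\hat g(2T)|$ are $O(\eps/q)$. The terms with $|k|\ge2$ total $O(q^4)$. By Eq.~(\ref{eq:crude}), the memory terms with $k=\pm1$ are $O(q^2)+o(1)$. Multiplying by $q$, we get
\[
\chi q^2\le C''(\eps+q^3).
\]
Put $q_0=\min\{1/2,\chi/(2C'')\}$. If $q\le q_0$, then $q^2\le2C''\eps/\chi$. This is the required bound on $T$.

\emph{Step 2: $q>q_0$ is impossible.} Assume $q>q_0$. Choose $n$ so that $3\sum_{|k|>n}|K_{1k}|\le\chi q_0/4$ for both commands. This bounds the terms with $|k|>n$ in Eq.~(\ref{eq:key}). The term $|M_{j+1}(1,T)|$ and the terms containing $\hat g$ with $|k|\le n$ are $O(\eps)$, by Eqs.~(\ref{eq:F}) and (\ref{eq:R}).

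It remains to bound $M_j(k,s)$ for $|k|\le n$ and $|s|\le(n+1)T$. Since $M_j(-k,-s)$ is the complex conjugate of $M_j(k,s)$, we may assume $s\ge0$. For each $s$ there is a complex measure $\nu_s$, of total variation at most two, such that
\[
M_j(k,s)=\int e^{ik\theta}\,d\nu_s\qquad\text{for all }k .
\]
It is the law of $\theta(t_j)$ weighted by $e^{i\omega s}$, minus $\hat g(s)$ times the image of the uniform law under $F$. Both parts are supported on the arc $\Gamma$ of the command $c_j$.

Let $\eta=\chi q_0/(8B)$. By Lemma~\ref{lem:approx}, each $e^{ik\theta}$ with $|k|\le n$ is within $\eta$, uniformly on $\Gamma$, of a finite sum $\sum a_me^{im\theta}$ over $m\in\mathcal M$, $m\ge n+1$. These sums do not depend on $\eps$, on the ensemble or on the waiting times. For each $m$ that occurs we have $s/m\le T$, so Eq.~(\ref{eq:F}) applies with $v=s/m$. Hence
\[
|M_j(k,s)|\le2\eta+\sum_m|a_m|\,C_m\,q_0^{-m^2}\eps=2\eta+O(\eps).
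\]
Equation~(\ref{eq:key}) now gives $\chi q_0\le\chi q_0/2+O(\eps)+o(1)$. This is false when $\eps_0$ and $\delta$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}(b)]
Here $q\le e^{-C/2}\sqrt\eps$, and we may assume $T\ge1/\gamma\ge1$. For $v\ge T$, Eq.~(\ref{eq:h}) gives $|h^{\rm R}_m|\le|K^j_{m0}|\,q\sqrt\eps+o(1)$.

Condition (F) holds exactly after the first command. After the command $j+1$, insert Eq.~(\ref{eq:rec}) into $h^{\rm F}_m$. For $k=\pm1$ there are two cases. If $|mv+kT_j|\ge1/\gamma$, then $|\hat g(mv+kT_j)|\le\sqrt\eps$. Otherwise $|m|v>T_j-1/\gamma$, and then $e^{-m^2\gamma v}\le e\,q$. Together with Eq.~(\ref{eq:crude}), this gives
\[
|h^{\rm F}_m|\le\sum_{k=\pm1}|K^{j+1}_{mk}|\,\big(q\sqrt\eps+(e+B)q^2\big)+\sum_{|k|\ge2}|K^{j+1}_{mk}|\,q^{k^2}+o(1).
\]
By Lemma~\ref{lem:obs}(i) and Eq.~(\ref{eq:sums}), the distances in (R) and (F) are at most $\eps/2+C'(q\sqrt\eps+q^2)+o(1)$. This is less than $\eps$ when $C$ is large.
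\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}(c)]
If $q\le e^{-C}\eps$, bound $|\hat g|$ and the bracket in Eq.~(\ref{eq:rec}) by one. The same summation bounds both distances by $\eps/2+C'q+o(1)<\eps$. For identical devices $|\hat g|\equiv1$, and Eq.~(\ref{eq:R}) gives $1\le C'\eps e^{\gamma T}$.
\end{proof}

\section{Erasing the Memory with a Burst of Commands}
\label{sec:burst}

Theorem~\ref{th:two} assumes that each use consists of one command followed by recovery. The aggregator may instead send a \emph{burst}, that is, $n$ commands at prescribed relative times.

\begin{theorem}\label{th:burst}
Consider the basic model with $r=\infty$ and a DPD with a density supported in $[\tau_-,\tau_+]\subset(0,\infty)$. Put $\rho=\tau_+/(\tau_-+\tau_+)<1$. Let $D(t)$ be the largest deviation, over arcs, between the law of $\omega t$ modulo $2\pi$ and the uniform law. Then $D(t)\to0$ as $t\to\infty$, and the following hold for every $n\ge1$.
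\begin{itemize}
\item[(a)] There is a burst of $n$ off commands, lasting less than $\tau_+/2$, such that at time $t$ after its end
\[
d(P(t),P^{\rm st})\le\tfrac12\rho^{\,n-1}+D(t).
\]
This holds for every state of the ensemble before the burst, however it is correlated with $\tau$.
\item[(b)] Take any burst of $n$ commands that starts at time $0$. If all devices are at $x=0$ at time $-T$, then
\[
\liminf_{T\to\infty}\ \sup_{t\ge T/2}\big|\N(t)-\tfrac12\big|\ge2^{-n-1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The Riemann--Lebesgue lemma shows that $\omega t$ becomes uniform, so $D(t)\to0$. We use the phase $\theta=-\pi\sigma x$.

(a) The speeds lie between $a=2/\tau_+$ and $b=2/\tau_-$. Suppose that all devices are off and within distance $\ell$ of $x=1$. This holds with $\ell=1$ after the first command. Wait for a time $\ell/(a+b)$ and send another off command. A device that has not reached $x=1$ is now within $\ell-a\ell/(a+b)=\rho\ell$ of it. A device that has turned is within $b\ell/(a+b)=\rho\ell$.

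After $n$ commands all phases therefore lie in a fixed arc of length $\pi\rho^{n-1}$. The total duration is less than $1/((a+b)(1-\rho))=\tau_+/2$. At time $t$ after the burst, the event that $\theta$ lies in a given arc $I$ is sandwiched between two events that $\omega t$ lies in an arc. The lengths of these two arcs differ from that of $I$ by at most $\pi\rho^{n-1}$. This gives the bound.

(b) Let $s$ be the duration of the burst, and let $T>s$. Each command either leaves the phase of a device unchanged or replaces it by its negative. Call the list of these $n$ outcomes the pattern of the device. Let $\epsilon(t)=\pm1$ according to whether the number of reversals up to time $t$ is even or odd. Then
\[
\theta(t)=\epsilon(t)\,\omega S(t)\pmod{2\pi},\qquad S(t)=\int_{-T}^t\epsilon(t')\,dt',
\]
and $S$ depends only on the pattern.

For a pattern with an odd number of reversals, $S$ vanishes at a time $t_*\in[T,T+2s]$. Near that time $\theta(t)=\omega(t-t_*)$. All devices with this pattern thus switch off at exactly $t_*$, whatever their frequency. Any other device with $S(t_*)=0$ also switches off. A device with $S(t_*)\ne0$ switches at $t_*$ only if $\omega S(t_*)\in\pi\Z$, which has probability zero. So $\N$ jumps at $t_*$ by at least the probability of the pattern.

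For fixed $\omega$, the burst acts on the phase at time $0$ by a continuous circle map with slopes $\pm1$. This map is not onto, so it has degree zero. Its slope is therefore $-1$ on exactly half of the circle, and these are the phases with odd patterns. As $T\to\infty$, the pair $(\omega,\ \omega T\bmod2\pi)$ converges in law to $\omega$ and an independent uniform phase. The boundaries between patterns lie on a locally finite family of lines, which is a null set for this limit. So the odd patterns have total probability tending to $1/2$.

There are at most $2^{n-1}$ odd patterns. Hence the largest jump of $\N$ has lower limit at least $2^{-n}$. On one side of that jump, $|\N-1/2|$ is at least half of its size.
\end{proof}

Thus order $\log(1/\eps)$ commands are necessary and sufficient to erase an arbitrary earlier use to accuracy $\eps$. For fixed $n$ and $\tau_+/\tau_-\to1$, the residual in (a) tends to $2^{-n}$, within a factor of two of the bound in (b). After such a burst, the recovery is governed by $D(t)$, which describes the dephasing of a fully synchronized ensemble. The synchronized state that serves as the worst case in \cite{MLC} is therefore a state from which diversity gives the same fast recovery at every use.

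\section{Conclusions and Path Forward}
\label{sec:concl}

Diversity and randomization play different roles in repeated DR. Diversity hides the trace of a command from the aggregate, and the next command exposes it again. Randomization destroys the trace. With single on/off commands, weak disorder and weak randomization, the sustainable pace is therefore set by randomization, and diversity can at most double it as the tolerance tends to zero. In the basic bang-bang model, an aggregator can recover the benefit of diversity by erasing the trace with a logarithmic number of commands per use.

Several questions remain open.
\begin{itemize}
\item \underline{Strong disorder.} Theorem~\ref{th:echo} allows any DPD, but the bound over all schedules is proved only for weak disorder. For a broad DPD we expect the most slowly mixing devices to set the pace.

\item \underline{Exceptional duty cycles.} When $\alpha$ is $1/n$ or $1-1/n$, as in the basic model, Theorem~\ref{th:two}(a) uses the aggregate distribution. Theorem~\ref{th:echo} shows that the two-command echo of the basic model is visible in the consumption. We have not excluded an irregular schedule that hides all echoes from the consumption alone.

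\item \underline{Other noise and other commands.} Thermal noise would call for a new version of Lemma~\ref{lem:phase}. Commands obeyed by only a fraction of the devices leave no arc empty, so Step 2 of the proof would need a different argument.
\end{itemize}

\end{document}
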